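# On Lévy–Khintchine Optimality Conditions for Integral Functionals over Subspaces of L²

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an integral functional over an arbitrary closed subspace of $L^2$ and ask what local optimality requires of the integrand far from the candidate solution. The integrand is assumed to have quadratic growth and quadratic expansions at the candidate and at infinity. The answer is a family of inequalities, one for each field of Lévy processes whose laws can be approximated by feasible variations. These inequalities and the usual first- and second-order conditions hold together if and only if quadratic penalties with weak* arbitrarily small weights turn the candidate into a local solution. Under the first- and second-order conditions, a duality formula gives the exact size of the weight needed. The conditions are made explicit for multistage stochastic programs and for teams with pairwise absolutely continuous information.

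**Key Words.** Integral functionals, nonpointwise constraints, Weierstrass condition, infinitely divisible laws, Young measures, multistage programs, team problems.

## 1. Introduction

In Ref. 1, Outrata and Römisch give optimality conditions for the minimization of

$$I_f[x]=\int_\Omega f(s,x(s))\,\mu(ds)$$

over $L^p(\Omega;\mathbb R^n)$. They distinguish pointwise constraints, which can be absorbed in $f$, from a nonpointwise constraint $x\in C$. With pointwise constraints alone, minimization commutes with integration (Ref. 2, Theorem 14.60), and a solution $\hat x$ of finite value satisfies

$$\hat x(s)\in\operatorname{argmin}_y f(s,y),\qquad\text{for a.e. } s\in\Omega. \tag{1}$$

If $\mu$ is atomless and $p<\infty$, local solutions satisfy (1) as well, by a theorem of Giner (Ref. 3; see Ref. 4 for integral constraints). This is a condition of Weierstrass type: it involves the values of $f(s,\cdot)$ far from $\hat x(s)$.

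A nonpointwise constraint destroys (1), and Ref. 1 then turns to fuzzy first-order conditions in $L^2$. Exact first-order conditions have since been found for several classes of problems; see e.g. Refs. 5–6. For a smooth integrand and a subspace $C$, first-order conditions say only that the gradient is orthogonal to $C$. However, a small ball in $L^2$ contains large changes of $\hat x$ on small sets, so some part of (1) may survive. We ask exactly which part survives when $C$ is an arbitrary closed subspace.

Conditions of Weierstrass type with matching sufficient conditions are known for particular constraints. Refs. 7–8 treat control problems. For gradient fields, the relevant condition is quasiconvexity; see Ref. 9, and Ref. 10 for the related theory of metastability. These works use the structure of the constraint to localize a variation on a small set. This cannot be done in a general subspace, and we know of no earlier answer in that setting.

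We add variations instead of localizing them. A sum of many small, nearly independent feasible variations is feasible, and its law is nearly infinitely divisible. That the random limit laws of a subspace can be convolved is an idea of Aldous (Ref. 11), who used it to study subspaces of $L^1$.

In Section 3.1, we show that a field of Lévy–Khintchine generators defines a necessary optimality condition, valid also after adding finitely many linear constraints, exactly when the laws of its processes can be approximated from $C$. In Section 3.2, we show that these conditions complete the first- and second-order ones. The three together hold if and only if $\hat x$ becomes a local solution under weak* arbitrarily small quadratic penalties. The weight of the penalty can be taken constant for stationary ergodic problems, but not in general. Section 4 treats the nonanticipativity constraints of Ref. 1 and a class of nonnested information constraints. The Appendix (Section 5) states the three classical theorems that we use.

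Our setting is narrower than that of Ref. 1 in other respects. The set $C$ is linear, there are no further pointwise constraints, and $f(s,\cdot)$ has quadratic growth and quadratic expansions at $\hat x(s)$ and at infinity. Elsewhere, it need only be continuous.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2$, and $\langle\cdot,\cdot\rangle$ for both scalar products. The indicator of a set $A$ is $1_A$, and $w|y|^2$ stands for the integrand $(s,y)\mapsto w(s)|y|^2$. Integrals without a domain are taken over $\Omega$.

## 2. Problem Formulation and Preliminaries

Let $(\Omega,\mathcal S,\mu)$ be a complete probability space, $f$ a Carathéodory integrand, and $C$ a closed linear subspace of $L^2(\Omega;\mathbb R^n)$. We consider the problem

$$\min\ I_f[x],\qquad \text{s.t. } x\in C. \tag{2}$$

Local solutions refer to the norm of $L^2$.

**Definition 2.1.** Let $\mathcal Q$ be the space of continuous functions $q:\mathbb R^n\to\mathbb R$ for which there are symmetric matrices $q^0,q^\infty$ with

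$$q(y)=\langle q^0y,y\rangle+o(|y|^2)\ \ (y\to0),\qquad q(y)=\langle q^\infty y,y\rangle+o(|y|^2)\ \ (|y|\to\infty).$$

Its norm is $\|q\|_{\mathcal Q}=\sup_{y\ne0}|q(y)|/|y|^2$. Let $\mathcal R$ be the space of Carathéodory integrands $g$ such that $g(s,\cdot)\in\mathcal Q$ a.e. and $\|g(s,\cdot)\|_{\mathcal Q}$ is essentially bounded.

In polar coordinates, $q(y)/|y|^2$ extends continuously to the compact set $Y=[0,\infty]\times S^{n-1}$. Thus $\mathcal Q$ embeds isometrically in the continuous functions on $Y$ and is separable. Each $g\in\mathcal R$ is a measurable map from $\Omega$ to $\mathcal Q$, and $I_g$ is continuous on $L^2$.

Throughout, we fix $\hat x\in C$ and make the following assumption.

**(A)** The function $f(\cdot,\hat x(\cdot))$ is integrable, and there is $v\in L^2(\Omega;\mathbb R^n)$ such that the remainder

$$r(s,y):=f(s,\hat x(s)+y)-f(s,\hat x(s))-\langle v(s),y\rangle \tag{3}$$

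belongs to $\mathcal R$.

The expansions need not be uniform in $s$. If $f(s,\cdot)$ is globally Lipschitz, the expansion at infinity holds with $r^\infty(s)=0$.

**Definition 2.2.** Let $\mathcal W$ be the set of nonnegative $w\in L^\infty(\Omega)$ such that $\hat x$ is a local solution of

$$\min\ I_f[x]+\int w|x-\hat x|^2\,d\mu,\qquad\text{s.t. }x\in C.$$

We call $\hat x$ an *almost local solution* of (2) if $0$ lies in the weak* closure of $\mathcal W$. Equivalently, $\inf_{w\in\mathcal W}\int hw\,d\mu=0$ for every nonnegative $h\in L^1(\Omega)$.

Put

$$\psi_\xi(y):=e^{\mathrm i\langle\xi,y\rangle}-1-\mathrm i\langle\xi,y\rangle.$$

Let $\mathcal R'\subset\mathcal R$ consist of the integrands

$$g(s,y)=\operatorname{Re}\sum_{j=1}^m a_j(s)\psi_{\xi_j}(y)+\langle M(s)y,y\rangle, \tag{4}$$

where the complex functions $a_j$ and the symmetric matrix function $M$ are bounded and measurable. Each of these integrands satisfies, for some constant $c$,

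$$|g(s,y)-g(s,y')|\le c\,(|y|+|y'|)\,|y-y'|. \tag{5}$$

**Lemma 2.1.**

(i) Every positive linear functional $\lambda$ on $\mathcal Q$ has a unique representation

$$\lambda q=\operatorname{tr}(\Sigma q^0)+\int_{\mathbb R^n\setminus\{0\}}q\,d\Pi+\operatorname{tr}(\Lambda q^\infty), \tag{6}$$

where $\Sigma,\Lambda$ are positive semidefinite and $\Pi$ is a positive measure with finite second moment.

(ii) For $g\in\mathcal R$, nonnegative $h\in L^1$, and $\varepsilon>0$, there are $g'\in\mathcal R'$ and a nonnegative $d\in L^\infty$ such that

$$g\le g'\le g+d|y|^2,\qquad \int hd\,d\mu\le\varepsilon.$$

**Proof.** (i) The norm of $\lambda$ is $\lambda(|\cdot|^2)$. A norm-preserving extension of $\lambda$ is therefore a positive measure on $Y$. Its parts at the radii $0$, $(0,\infty)$, and $\infty$ give (6). Extending $\lambda$ to complex functions by linearity, we have

$$\lambda\psi_\xi=-\tfrac12\langle\Sigma\xi,\xi\rangle+\int_{\mathbb R^n\setminus\{0\}}\psi_\xi\,d\Pi.$$

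By Theorem 5.1, these values determine $\Sigma$ and $\Pi$. The values on quadratic forms then determine $\Lambda$.

(ii) Let $\mathcal Q'$ be the span of the quadratic forms and the real and imaginary parts of all $\psi_\xi$. A continuous functional on $\mathcal Q$ extends to a signed measure on $Y$, so it is a difference of two positive functionals. If it vanishes on $\mathcal Q'$, these two coincide by the preceding argument. Hence $\mathcal Q'$ is dense.

It follows that $g$ is the a.e. limit of uniformly bounded simple maps $g_j:\Omega\to\mathcal Q'$. Put $d_j(s)=\|g(s,\cdot)-g_j(s,\cdot)\|_{\mathcal Q}$. For large $j$, take $g'=g_j+d_j|y|^2$ and $d=2d_j$. □

**Definition 2.3.** A *Lévy field* is a family $L=(L_s)_{s\in\Omega}$ of positive linear functionals on $\mathcal Q$ such that $s\mapsto L_sq$ is integrable for every $q\in\mathcal Q$. We denote the triple of $L_s$ in (6) by $(\Sigma_s,\Pi_s,\Lambda_s)$ and put

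$$\Psi_s(\xi):=L_s\psi_\xi,\qquad V_s:=L_s(yy^T),\qquad L[g]:=\int L_sg(s,\cdot)\,\mu(ds)\quad(g\in\mathcal R).$$

Note that $\operatorname{Re}\Psi_s\le0$ and $|\Psi_s(\xi)|\le\frac12|\xi|^2\operatorname{tr}V_s$.

**Definition 2.4.** A Lévy field is *attainable* if, for every $t>0$, there is a net $(z_\alpha)$ in $C$ converging weakly to $0$ in $L^2$ such that

$$e^{\mathrm i\langle\xi,z_\alpha\rangle}\to e^{t\Psi(\xi)}\ \ \text{for all }\xi\in\mathbb R^n,\qquad z_\alpha z_\alpha^T\to tV, \tag{7}$$

both weakly in $L^1$.

The first relation in (7) says that the Young measure of $(z_\alpha)$ at $s$ is the law at time $t$ of the centered Lévy process with Gaussian covariance $\Sigma_s$ and jump measure $\Pi_s$. The second says that a further covariance $t\Lambda_s$ is lost by concentration. We use nets because a weakly convergent sequence in $L^1$ is uniformly integrable and cannot concentrate. Since $\|z_\alpha\|^2\to t\int\operatorname{tr}V\,d\mu$, the net may be assumed bounded.

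## 3. General Subspace Constraints

### 3.1. Attainable Fields

Let $\mathcal P$ be the set of $g\in\mathcal R$ such that $I_g\ge0$ near $0$ in some closed subspace of finite codimension in $C$. It is a convex cone. If $g\in\mathcal P$ and $g\le g'\in\mathcal R$, then $g'\in\mathcal P$. The next theorem identifies the inequalities that hold on $\mathcal P$.

**Theorem 3.1.** For a Lévy field $L$, the following statements are equivalent:

(i) $L$ is attainable;

(ii) $L[g]\ge0$ for all $g\in\mathcal P\cap\mathcal R'$;

(iii) $L[g]\ge0$ for all $g\in\mathcal P$.

**Proof.** The equivalence of (ii) and (iii) follows from Lemma 2.1(ii) with $h=\operatorname{tr}V$.

(i) ⇒ (ii). Let $g$ have the form (4), and let $I_g[x]\ge0$ for $x\in C'$, $\|x\|<\delta$, where $C'$ has finite codimension in $C$. Take $t>0$ with $t\int\operatorname{tr}V\,d\mu<\delta^2$ and a net as in (7). The net is weakly null, so its projection onto $C'$ differs from it by a term tending to zero in norm. Using (5), we obtain

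$$0\le\lim_\alpha I_g[z_\alpha]=\int\Big\{\operatorname{Re}\sum_j a_j\big(e^{t\Psi(\xi_j)}-1\big)+t\operatorname{tr}(MV)\Big\}d\mu.$$

Divide by $t$ and let $t\downarrow0$. Since $|e^{t\Psi}-1|\le t|\Psi|$, dominated convergence gives $L[g]\ge0$.

(ii) ⇒ (i). Fix $T>0$. Take finitely many tests $(a_j,\xi_j,M_j)$, $j=1,\dots,m$, with $a_j$ and $M_j$ as in (4). We may assume that $a_1=0$ and that $M_1$ is the identity. Let $C_1$ be the subspace of $C$ orthogonal to finitely many given elements of $L^2$.

For $(t,z)\in[0,T]\times C_1$, define $G(t,z)\in\mathbb R^m$ by

$$G_j(t,z)=\int\Big\{\operatorname{Re}\Big[a_j\Big(e^{\mathrm i\langle\xi_j,z\rangle+(T-t)\Psi(\xi_j)}-e^{T\Psi(\xi_j)}\Big)\Big]+\langle M_jz,z\rangle-t\operatorname{tr}(M_jV)\Big\}d\mu.$$

These are the interpolating expressions of Lindeberg's replacement method. The map $G$ is continuous and $G(0,0)=0$. The numbers $G_j(T,z)$ are the errors in (7) at time $T$. So it suffices to find $z\in C_1$ making $|G(T,z)|$ arbitrarily small.

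Let $\varepsilon>0$ satisfy $\varepsilon(2T+1)\le1$, and put $R^2=T\int\operatorname{tr}V\,d\mu+2$. By Theorem 5.2, there are $b_0\in\mathbb R$ and $b\in C_1$, with $|b_0|\le\varepsilon/2$ and $\|b\|\le\varepsilon/R$, such that

$$\Phi(t,z):=|G(t,z)|^2-\varepsilon t+b_0t+\langle b,z\rangle$$

attains its minimum over $[0,T]\times\{z\in C_1:\|z\|\le R\}$. Let $(t,z)$ be a minimizer. Comparison with $(0,0)$ gives

$$|G(t,z)|^2\le\varepsilon(2T+1)\le1. \tag{8}$$

The first component of $G$ then shows that $\|z\|<R$. It remains to prove that $t=T$.

Put

$$\tilde a_j=a_je^{\mathrm i\langle\xi_j,z\rangle+(T-t)\Psi(\xi_j)},\qquad g_j(s,y)=\operatorname{Re}[\tilde a_j(s)\psi_{\xi_j}(y)]+\langle M_j(s)y,y\rangle.$$

Then $g_j\in\mathcal R'$, and differentiation under the integral gives

$$\partial_tG_j(t,z)=-L[g_j]. \tag{9}$$

Let $C_2$ be the subspace of $C_1$ orthogonal to $b$ and to the $m$ functions $2M_jz-(\operatorname{Im}\tilde a_j)\xi_j$. For $x\in C_2$, the terms linear in $x$ vanish, and

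$$G_j(t,z+x)-G_j(t,z)=I_{g_j}[x].$$

With $g:=2\sum_jG_j(t,z)g_j$, minimality yields, for small $x\in C_2$,

$$0\le\Phi(t,z+x)-\Phi(t,z)=I_g[x]+\sum_jI_{g_j}[x]^2=I_g[x]+O(\|x\|^4).$$

Hence $g+\eta|y|^2\in\mathcal P\cap\mathcal R'$ for every $\eta>0$, and (ii) implies $L[g]\ge0$. By (9),

$$\partial_t\Phi(t,z)=-L[g]-\varepsilon+b_0<0.$$

This is impossible at a minimizer with $t<T$. Thus $t=T$, and (8) completes the proof. □

The classical needle variations correspond to fields with a single jump.

**Corollary 3.1.** Let $u\in C$ vanish outside $D\in\mathcal S$. Suppose that $\mathcal G\subset\mathcal S$ is a $\sigma$-algebra on $D$, that $\mu$ is atomless on $\mathcal G$, and that $1_Au\in C$ for all $A\in\mathcal G$. Then the field $L_sq=q(u(s))$ is attainable.

**Proof.** Let $g\in\mathcal P$, with associated subspace $C'=C\cap\{b_1,\dots,b_m\}^\perp$, and let $\theta\in(0,1)$. By Theorem 5.3, there is $A\in\mathcal G$ carrying the fraction $\theta$ of the integral of each of the functions

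$$\langle u,b_j\rangle,\qquad |u|^2,\qquad g(\cdot,(1-\theta)u),\qquad g(\cdot,-\theta u).$$

Then $x=(1_A-\theta)u$ lies in $C'$, and $\|x\|^2=\theta(1-\theta)\|u\|^2$. For small $\theta$,

$$0\le I_g[x]=\theta I_g[(1-\theta)u]+(1-\theta)I_g[-\theta u].$$

The last term is $O(\theta^2)$. Dividing by $\theta$ and letting $\theta\downarrow0$, we get $L[g]=I_g[u]\ge0$. Theorem 3.1 now applies. □

### 3.2. Optimality Conditions

We consider the three conditions

$$v\in C^\perp, \tag{10a}$$

$$\int\langle r^0u,u\rangle\,d\mu\ge0,\qquad\text{for all }u\in C, \tag{10b}$$

$$L[r]\ge0,\qquad\text{for all attainable Lévy fields }L. \tag{10c}$$

Written out, the inequality in (10c) reads

$$\int\Big\{\operatorname{tr}(\Sigma_sr^0(s))+\int_{\mathbb R^n\setminus\{0\}}r(s,y)\,\Pi_s(dy)+\operatorname{tr}(\Lambda_sr^\infty(s))\Big\}\mu(ds)\ge0.$$

Under (10a), we have $I_f[\hat x+x]-I_f[\hat x]=I_r[x]$ for all $x\in C$.

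The following lemma removes the finite codimension from the definition of $\mathcal P$. Its proof splits a variation into two parts, as in the sufficiency proofs of Refs. 7–9.

**Lemma 3.1.** Let $g\in\mathcal P$ satisfy (5), and suppose that $Q(u):=\int\langle g^0u,u\rangle\,d\mu\ge0$ on $C$. Then, for every $\varepsilon>0$, one has $I_g[x]+\varepsilon\|x\|^2\ge0$ for all $x\in C$ near $0$.

**Proof.** Otherwise, there are $x_j\in C$ with $t_j:=\|x_j\|\to0$ and $I_g[x_j]<-\varepsilon t_j^2$. We may assume that $x_j/t_j$ converges weakly to some $u\in C$.

Let $C'$ be the subspace associated with $g$. Let $e_j$ be the projection of $x_j/t_j-u$ onto $C'$, and put $u_j=x_j/t_j-e_j$. Then $e_j\to0$ weakly. Since $C'$ has finite codimension in $C$, we also have $u_j\to u$ in norm. Therefore

$$Q(u_j+e_j)-Q(e_j)\to Q(u).$$

Put $\tilde g(s,y)=g(s,y)-\langle g^0(s)y,y\rangle$ and

$$D_j=t_j^{-2}\,\big|\tilde g(\cdot,t_j(u_j+e_j))-\tilde g(\cdot,t_je_j)\big|.$$

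The sequences $u_j$ and $e_j$ are bounded in probability, and $\tilde g(s,y)=o(|y|^2)$ as $y\to0$ for a.e. $s$. Hence $D_j\to0$ in measure. By (5), $D_j\le c'(|u_j|+2|e_j|)|u_j|$, and this bound is uniformly integrable. Thus $\int D_j\,d\mu\to0$, so that

$$t_j^{-2}\big(I_g[x_j]-I_g[t_je_j]\big)\to Q(u)\ge0.$$

Since $I_g[t_je_j]\ge0$ for large $j$, this contradicts the choice of $x_j$. □

We can now state the main result.

**Theorem 3.2.** Let (A) hold.

(i) The point $\hat x$ is an almost local solution of (2) if and only if (10a)–(10c) hold. In particular, these conditions hold at a local solution.

(ii) If (10a) and (10b) hold, then, for every nonnegative $h\in L^1(\Omega)$,

$$\inf_{w\in\mathcal W}\int hw\,d\mu=\max\big\{-L[r]\ :\ L\text{ attainable},\ \operatorname{tr}V\le h\ \text{a.e.}\big\}. \tag{11}$$

**Proof.** We start with (ii). If $w\in\mathcal W$, then $r+w|y|^2\in\mathcal P$. For each field on the right of (11), Theorem 3.1 gives

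$$-L[r]\le\int w\operatorname{tr}V\,d\mu\le\int hw\,d\mu.$$

For the reverse inequality, define on $\mathcal R$

$$\gamma(g):=\inf\Big\{\int hw\,d\mu\ :\ 0\le w\in L^\infty,\ g+w|y|^2\in\mathcal P\Big\}.$$

This function is finite and sublinear. By the Hahn–Banach theorem, there is a linear functional $\ell$ on $\mathcal R$ with $-\ell\le\gamma$ and $-\ell(r)=\gamma(r)$.

Since $\gamma$ vanishes on $\mathcal P$, the functional $\ell$ is nonnegative on $\mathcal P$, and in particular on nonnegative integrands. For $0\le w\in L^\infty$, we have

$$\ell(w|y|^2)\le\gamma(-w|y|^2)\le\int hw\,d\mu.$$

Together, these facts give

$$|\ell(g)|\le\int h(s)\,\|g(s,\cdot)\|_{\mathcal Q}\,\mu(ds).$$

As $\mathcal Q$ is separable, the dual of $L^1(h\mu;\mathcal Q)$ consists of the essentially bounded weak* measurable maps into $\mathcal Q^*$. Consequently, $\ell(g)=\int L_sg(s,\cdot)\,\mu(ds)$ for functionals $L_s$ of norm at most $h(s)$. Testing with a countable dense set of nonnegative elements of $\mathcal Q$ shows that $L_s$ is positive for a.e. $s$. So $L$ is a Lévy field with $\operatorname{tr}V\le h$ and $-L[r]=\gamma(r)$. It is attainable by Theorem 3.1.

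It remains to show that the left side of (11) is at most $\gamma(r)$. Given $\varepsilon>0$, choose $w$ with $r+w|y|^2\in\mathcal P$ and $\int hw\,d\mu\le\gamma(r)+\varepsilon$. Lemma 2.1(ii) provides $g\in\mathcal R'$ and $d$ such that

$$r+w|y|^2\le g\le r+(w+d)|y|^2,\qquad\int hd\,d\mu\le\varepsilon.$$

Then $g\in\mathcal P$, and $g^0-r^0$ is positive semidefinite. By (10b), Lemma 3.1 applies to $g$ and shows that $w+d+\varepsilon\in\mathcal W$. Letting $\varepsilon\downarrow0$ proves (11).

We turn to (i). If (10a)–(10c) hold, the right side of (11) is zero for every $h$, so $\hat x$ is an almost local solution.

Conversely, let $\hat x$ be an almost local solution. Take $w\in\mathcal W$ and $u\in C$. Expanding the penalized objective along $\hat x+tu$ gives $\langle v,u\rangle=0$ and

$$\int\langle r^0u,u\rangle\,d\mu+\int w|u|^2\,d\mu\ge0.$$

Definition 2.2 with $h=|u|^2$ now yields (10b). Finally, (11) with $h=\operatorname{tr}V$ yields (10c). □

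**Remark 3.1.** By Theorem 3.2(i), no necessary condition that is preserved under weak* limits of the penalty weight can be stronger than (10). If $C$ is the whole space and $\mu$ is atomless, Corollary 3.1 applies to every $u$, and (10) reduces to (1).

Under a symmetry assumption, constant weights and constant fields suffice.

**Corollary 3.2.** Let (A), (10a), and (10b) hold, and suppose that $r(s,\cdot)=q$ does not depend on $s$. Suppose also that $C$ is invariant under $x\mapsto x\circ\tau$ for all $\tau$ in an ergodic group of measure-preserving automorphisms of $\Omega$. Then the infimum of the constants in $\mathcal W$ equals

$$\max\big\{-Lq\ :\ L\text{ constant and attainable},\ \operatorname{tr}V\le1\big\}.$$

In particular, (10c) holds if and only if every positive constant belongs to $\mathcal W$.

**Proof.** Let $\phi$ be a bounded measurable function with values in a Euclidean space. The element of least $L^2$ norm in the closed convex hull of the translates $\phi\circ\tau$ is invariant, so it equals $\int\phi\,d\mu$. Hence convex combinations of the translates converge boundedly in measure to this mean.

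If $w\in\mathcal W$, then $I_r[x]+\int(w\circ\tau)|x|^2\,d\mu\ge0$ on a ball of $C$ independent of $\tau$. Averaging gives $\int w\,d\mu\in\mathcal W$. Thus, for $h=1$, the infimum in (11) may be taken over constants.

Let $L$ be a maximizer in (11) for $h=1$, and put $\bar L=\int L_s\,\mu(ds)$. If $g\in\mathcal P\cap\mathcal R'$, its translates belong to $\mathcal P$. Averaging its finitely many coefficients in (4) gives

$$\bar L[g]=L\Big[\int g(s,\cdot)\,\mu(ds)\Big]\ge0.$$

So $\bar L$ is attainable by Theorem 3.1. Since $\bar Lq=L[r]$, it is also a maximizer. The last assertion follows from this formula and Theorem 3.2(i). □

The first example shows that jumps and diffusion cannot be tested separately.

**Example 3.1.** Let $\tilde N$ be a compensated Poisson process of unit rate, and let $B$ be an independent Brownian motion. Put

$$C=\Big\{\Big(\int_0^\infty\phi\,d\tilde N,\ \int_0^\infty\phi\,dB\Big)\ :\ \phi\in L^2(0,\infty)\Big\}.$$

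The increments of $(\tilde N,B)$ over disjoint intervals of length $t$ lie in $C$ and are independent and identically distributed. Any integrable function of them therefore converges weakly in $L^1$ to its mean. Hence the constant field

$$Lq=q(1,0)+q^0_{22}$$

is attainable.

Every nonzero attainable field has a Gaussian part. Indeed, for $z\in C$, the component $z_2$ is centered Gaussian and $\|z_1\|=\|z_2\|$. With $\sigma^2=\frac12\int\operatorname{tr}V\,d\mu$, relation (7) therefore gives

$$\int e^{t\Psi_s(0,\xi_2)}\,\mu(ds)=e^{-t\sigma^2\xi_2^2/2}.$$

Differentiate at $t=0$, divide by $\xi_2^2$, and let $\xi_2\to\infty$. This yields $\int(\Sigma_s)_{22}\,\mu(ds)=\sigma^2$. In particular, no field of the needle type $q(u(s))$ with $u\neq0$ is attainable.

Nevertheless, distant values of $f$ matter. Let $\hat x=0$ and

$$f(y)=y_2^2-\beta\chi(y_1),\qquad\beta\ge0,$$

where $\chi$ is continuous with compact support in $(0,\infty)$, $0\le\chi(a)\le a^2$, and $\chi(1)=1$. Conditions (10a) and (10b) hold for all $\beta$. Since $Lr=1-\beta$, the origin is not a local solution if $\beta>1$. This threshold is exact, because $I_f[x]\ge(1-\beta)\|x_2\|^2$ on $C$. The second-order term accompanying the jump resembles the one in Peng's maximum principle (Ref. 12).

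The second example shows that nonconstant weights cannot be avoided in Theorem 3.2.

**Example 3.2.** Let $\Omega=\mathbb N$, with every point of positive mass, and let $C=L^2(\Omega)$. Take $\hat x=0$ and $f=q\in\mathcal Q$ with $q^0>0$ and $q(1)<0$. Weak convergence implies pointwise convergence here, so only the zero field is attainable, and (10) holds. However, the variations $1_{\{j\}}$ show that $\mathcal W$ contains no constant smaller than $-q(1)$.

## 4. Information Constraints

Let $n=n_1+\dots+n_K$, and let $\mathcal S_1,\dots,\mathcal S_K$ be sub-$\sigma$-algebras of $\mathcal S$, completed by the null sets. In this section,

$$C=\{x\in L^2(\Omega;\mathbb R^n)\ :\ x_k\text{ is }\mathcal S_k\text{-measurable},\ k=1,\dots,K\}.$$

Condition (10a) then reads $\mathbb E[v_k\,|\,\mathcal S_k]=0$ for all $k$. We denote by $\Omega_k$ the union of the atoms of $\mathcal S_k$ and put

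$$C_0:=\{u\in C\ :\ u_k=0\text{ on }\Omega_k,\ k=1,\dots,K\}.$$

**Lemma 4.1.** If $g\in\mathcal R$ and $I_g\ge0$ on $C_0$, then $L[g]\ge0$ for every attainable field $L$.

**Proof.** Enumerate the atoms of each $\mathcal S_k$. Let $E_m$ be the union, over all $k$, of the atoms with index greater than $m$. Then $\mu(E_m)\to0$.

The elements $x\in C$ such that each $x_k$ vanishes on the first $m$ atoms of $\mathcal S_k$ form a closed subspace of finite codimension. For such an $x$, put $u_k=1_{\Omega\setminus\Omega_k}x_k$. Then $u\in C_0$, $|u|\le|x|$, and $u=x$ outside $E_m$. If $|g|\le c|y|^2$, it follows that

$$I_g[x]\ge I_g[u]-2c\int_{E_m}|x|^2\,d\mu.$$

Thus $g+2c1_{E_m}|y|^2\in\mathcal P$. By Theorem 3.1, $L[g]\ge-2c\int_{E_m}\operatorname{tr}V\,d\mu$, and the right side tends to zero. □

### 4.1. Multistage Stochastic Programs

For nested information, condition (10c) amounts to global optimality of the decisions taken outside the atoms.

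**Theorem 4.1.** Let (A) hold, and let $\mathcal S_1\subset\dots\subset\mathcal S_K$. Then $\hat x$ is an almost local solution of (2) if and only if (10a) and (10b) hold and

$$I_f[\hat x+u]\ge I_f[\hat x],\qquad\text{for all }u\in C_0. \tag{12}$$

If, in addition, each $\mathcal S_k$ has finitely many atoms and $r$ satisfies (5), these conditions are equivalent to $\mathcal W$ containing every positive constant.

**Proof.** Assume (10a), so that (12) means $I_r\ge0$ on $C_0$. By Lemma 4.1, this implies (10c).

For the converse, put $\Omega_0=\Omega$. An atom of $\mathcal S_k$ lies in an atom of $\mathcal S_{k-1}$, so the sets $\Omega_k$ decrease. The sets $D_k=\Omega_{k-1}\setminus\Omega_k$ belong to $\mathcal S_k$ and partition $D=\Omega\setminus\Omega_K$. The $\sigma$-algebra

$$\mathcal G=\{A\subset D\ :\ A\cap D_k\in\mathcal S_k\text{ for all }k\}$$

is atomless. Every $u\in C_0$ vanishes outside $D$, and $u_l=0$ on $D_k$ for $l<k$. Hence $1_Au\in C$ for all $A\in\mathcal G$. By Corollary 3.1, condition (10c) implies $I_r[u]\ge0$. The first assertion now follows from Theorem 3.2.

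If there are finitely many atoms, $C_0$ has finite codimension in $C$, so (12) gives $r\in\mathcal P$. Lemma 3.1 then shows that every positive constant lies in $\mathcal W$. The converse follows from the first assertion. □

In the model of Ref. 1, $\mathcal S_1$ is trivial. If $\mathcal S_2$ is atomless, (12) says that the recourse policy $(\hat x_2,\dots,\hat x_K)$ is globally optimal for the fixed first-stage decision $\hat x_1$.

**Remark 4.1.** In the settings of Corollary 3.2 and of the last assertion of Theorem 4.1, we obtain sufficient conditions in the classical sense. Indeed, apply these results to $f(s,y)-\alpha|y-\hat x(s)|^2$. It follows that $I_f$ has quadratic growth on $C$ near $\hat x$ if and only if (10) holds for this modified integrand for some $\alpha>0$.

### 4.2. Team Problems

We now drop the nesting and let $\mathcal S_k$ be generated by an observation $\eta_k$, as in Radner's team model (Ref. 13). We impose a pairwise form of the absolute continuity condition of Milgrom and Weber (Ref. 14). Let $P_k$ denote the projection of $\mathbb R^n$ onto its $k$th block.

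**Theorem 4.2.** Let (A) hold. Suppose that, for all $k\ne l$, the joint law of $(\eta_k,\eta_l)$ is absolutely continuous with respect to the product of its marginals. Then $\hat x$ is an almost local solution of (2) if and only if (10a) and (10b) hold and, for all $k$ and $y\in\mathbb R^n$,

$$\mathbb E\big[f(\cdot,\hat x+P_ky)-f(\cdot,\hat x)\,\big|\,\mathcal S_k\big]\ge0,\qquad\text{a.e. on }\Omega\setminus\Omega_k. \tag{13}$$

**Proof.** Assume (10a). By the density of simple functions, (13) is equivalent to

$$I_r[P_ku]\ge0,\qquad\text{for all }u\in C_0,\ k=1,\dots,K. \tag{14}$$

Condition (10c) implies (14) by Corollary 3.1, applied with $\mathcal S_k$ on $\Omega\setminus\Omega_k$. By Theorem 3.2, it remains to prove the converse implication.

Fix $k\ne l$, and let $\rho$ be the density of the joint law of $(\eta_k,\eta_l)$. Let $\phi\in L^\infty$ vanish where $\rho(\eta_k,\eta_l)>m$. On $L^2(\mathcal S_k)\times L^2(\mathcal S_l)$, the bilinear form

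$$(a,b)\mapsto\int\phi\,ab\,d\mu$$

has the bounded kernel $\rho\,\mathbb E[\phi\,|\,\eta_k,\eta_l]$ with respect to the product of the marginals. It is therefore a Hilbert–Schmidt form, and so is jointly weakly continuous on bounded sets. Since $m$ is arbitrary, we obtain the following rule. If bounded nets $a_\alpha\in L^2(\mathcal S_k)$ and $b_\alpha\in L^2(\mathcal S_l)$ converge weakly to $a$ and $b$, and $a_\alpha b_\alpha$ converges weakly in $L^1$, then its limit is $ab$.

Let $L$ be attainable. Applying this rule to the nets in (7), we find that the block $V_{kl}$ vanishes and that

$$e^{t\Psi(P_k\xi+P_l\xi)}=e^{t\Psi(P_k\xi)}\,e^{t\Psi(P_l\xi)},\qquad\text{a.e.}$$

Use $t=1/j\to0$, rational $\xi$, and continuity in $\xi$. Outside one null set, this gives

$$\Psi_s(P_k\xi+P_l\xi)=\Psi_s(P_k\xi)+\Psi_s(P_l\xi),\qquad\text{for all }\xi.$$

By the uniqueness in Theorem 5.1, $(\Sigma_s)_{kl}=0$ and $\Pi_s\{y:y_k\ne0,\ y_l\ne0\}=0$. Since $V_{kl}=0$, also $(\Lambda_s)_{kl}=0$.

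This holds for every pair $k\neq l$. Formula (6) therefore gives

$$L[r]=\sum_{k=1}^KL[r_k],\qquad r_k(s,y):=r(s,P_ky).$$

Each $r_k$ belongs to $\mathcal R$. By (14) and Lemma 4.1, each summand is nonnegative. □

Thus, under absolute continuity, joint deviations of several agents enter only through the second-order condition (10b). Large deviations need to be tested for one agent at a time.

## 5. Appendix

The first statement is the finite-variance case of the Lévy–Khintchine theorem (Ref. 15, Theorem 8.1 and Sections 11 and 25).

**Theorem 5.1.** Let $\Sigma$ be positive semidefinite, and let $\Pi$ be a positive measure on $\mathbb R^n\setminus\{0\}$ with finite second moment. Put

$$\Psi(\xi)=-\tfrac12\langle\Sigma\xi,\xi\rangle+\int_{\mathbb R^n\setminus\{0\}}\psi_\xi\,d\Pi.$$

Then there is a centered Lévy process whose characteristic function at time $t$ is $e^{t\Psi}$ and whose covariance at time $t$ is $t\big(\Sigma+\int_{\mathbb R^n\setminus\{0\}} yy^T\,d\Pi\big)$. The function $\Psi$ determines $\Sigma$ and $\Pi$ uniquely.

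The second is Stegall's variational principle (Ref. 16, Chapter 1, Theorem 4.2).

**Theorem 5.2.** Let $S$ be a nonempty closed bounded subset of a Hilbert space $X$. Let $F:S\to\mathbb R$ be lower semicontinuous and bounded below. Then $F+\langle b,\cdot\rangle$ attains its minimum over $S$ for a dense set of $b\in X$.

The third follows from Lyapunov's convexity theorem (Ref. 17).

**Theorem 5.3.** Let $D\in\mathcal S$, and let $\mathcal G\subset\mathcal S$ be a $\sigma$-algebra on $D$ on which $\mu$ is atomless. For every $\phi\in L^1(\Omega;\mathbb R^m)$ and $\theta\in[0,1]$, there is $A\in\mathcal G$ with $\int_A\phi\,d\mu=\theta\int_D\phi\,d\mu$.
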